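\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\mincost}{\textsc{MinCost}}
\newcommand{\maxthru}{\textsc{MaxThroughput}}
\newcommand{\kofn}{$k$-of-$n$}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Min-Cost and Max-Throughput for $k$-of-$n$ Testing\\ with Monotone Composite Tests: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \kofn{} testing in which each of the $n$ tests is {\em composite}: it is a Boolean function of its own group of independent elementary tests. Suppose that all composite tests are copies of a fixed nonconstant monotone function $h$, and that $k$ is part of the input. For every such $h$, we determine the complexity of minimizing expected cost and of maximizing throughput. For conservative testing, both problems are solvable in polynomial time if $h$ is a read-once CNF, and are NP-hard otherwise. For standard testing, both are solvable in polynomial time if $h$ is an AND or an OR, and are NP-hard otherwise. The hardness is strong for minimizing cost, and is under Turing reductions for maximizing throughput.

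The case $k=1$ shows that optimal adaptive evaluation of AND-OR trees (read-once formulas) is strongly NP-hard at depth three, which answers a question left open by Greiner, Hayward, Jankowska and Molloy. Computing the optimal expected cost remains NP-hard at depth three with unit costs, and at depth six with unit costs and the uniform distribution.
\end{abstract}

\section{Introduction}

In \kofn{} testing, an item is subject to $n$ independent tests with known failure probabilities, and it is rejected if it fails $k$ or more of them. {\em Standard} testing ends once the verdict is known. {\em Conservative} testing, introduced by Hellerstein, \"Ozkan and Sellie~\cite{HOS}, ends early only for rejected items. For an accepted item, all $n$ results must be obtained.

Two objectives have been considered. In the \mincost{} problem each test has a cost, and we want an adaptive strategy of least expected cost. In the \maxthru{} problem each test is run by a processor of limited rate, and we want to divide a stream of items among strategies so as to handle as many items per unit time as possible. Hellerstein et al.\ solved \maxthru{} combinatorially for conservative testing, and with the ellipsoid method for standard testing. They remarked that the two variants seem to be different in kind. They also pointed out that the ellipsoid approach is generic, and can be used for other functions whose \mincost{} problem can be solved.

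In applications, one of the $n$ ``tests'' is often itself a small system. A subassembly may contain redundant parts, a diagnostic criterion may combine several measurements, and a database filter may be a Boolean combination of predicates. We therefore let each of the $n$ tests be a Boolean function of its own group of {\em elementary} tests, and call it a {\em composite} test. Costs and rate limits belong to the elementary tests. A strategy may perform these in any order, and may move between groups at will.

This model contains the two classical solvable cases of sequential testing, namely \kofn{} functions and AND-OR trees of depth two. It also contains deeper AND-OR trees. Whether those can be evaluated optimally in polynomial time is a long-standing question~\cite{BU00,GHJM,Unl}, and to our knowledge it has remained open.

\paragraph{Our Results.}
Fix a nonconstant monotone function $h$, let all composite tests be copies of $h$ on disjoint groups of independent tests, and let $k$ be part of the input. The following classification holds for both \mincost{} and \maxthru{} (Theorem~\ref{thm:dichotomy}).

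\begin{center}
\begin{tabular}{l|c|c}
$h$ & conservative & standard\\ \hline
an AND or an OR & polynomial & polynomial\\
any other read-once CNF & polynomial & NP-hard\\
any other monotone function & NP-hard & NP-hard
\end{tabular}
\end{center}

The middle row, whose smallest member is $d\wedge(a\vee b)$, separates the two variants in complexity. For \mincost{} the hardness is strong, and rules out an FPTAS unless $\mathrm{P}=\mathrm{NP}$. For \maxthru{} it is under Turing reductions.

The algorithms do not need the composite tests to be identical or of bounded size (Theorems~\ref{thm:alg} and~\ref{thm:thru}). In particular, we obtain an optimal strategy for any \kofn{} function of disjoint ANDs and ORs, which covers both classical cases. Our \mincost{} algorithms are index rules. Our \maxthru{} algorithms use the ellipsoid method.

Taking $k=1$ and $h=d\vee(a\wedge b)$ shows that \mincost{} is strongly NP-hard for the AND-OR trees
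\[
\bigwedge_{t=1}^n \bigl(d_t\vee(a_t\wedge b_t)\bigr).
\]
So hardness begins at depth three, the first depth not covered by the known algorithms. We can also remove the numbers from the input altogether. It is NP-hard to compute the least average depth of a decision tree for a given read-once formula of depth six (Theorem~\ref{thm:uniform}).

\subparagraph{Output Representation}
A strategy can be a tree of exponential size. We say that an algorithm {\em executes} a strategy if, given the outcomes so far, it names the next test. Our \mincost{} algorithms execute an optimal strategy and compute its cost in polynomial time. The \mincost{} hardness results in the table apply to each of these two tasks separately. A routing is output as a polynomial-length list of executable strategies, with an amount of flow for each.

\section{Related Work}

The \mincost{} problem for standard \kofn{} testing was solved by Salloum and Breuer~\cite{SB} and Ben-Dov~\cite{BD}; see also Boros and \"Unl\"uyurt~\cite{BU99}. Their strategy performs a test that is near the front of two sorted lists, and we borrow this idea. Jacka, Warren and Windridge~\cite{JWW} solved a continuous relative, the majority of three identically distributed diffusions. The \maxthru{} problem for $k=1$ is due to Kodialam~\cite{Kod} and was studied further by Condon et al.~\cite{CDHW}. Its reduction to \mincost{} is due to Deshpande and Hellerstein~\cite{DH}.

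AND-OR trees of depth two were solved by Boros and \"Unl\"uyurt~\cite{BU00} and Greiner et al.~\cite{GHJM}, and balanced trees with identical leaves by Tarsi~\cite{Tarsi}. Greiner et al.\ also showed that depth-first strategies can be suboptimal at depth three, and gave an algorithm that is polynomial when the number of gates is bounded. Happach, Hellerstein and Lidbetter~\cite{HHL} approximate the best {\em non-adaptive} strategy for a read-once formula. Hardness was known for monotone DNF formulas in which variables may repeat~\cite{AHKU}. Hellerstein, Plank and Schewior~\cite{HPS} give a constant-factor approximation for an AND of disjoint threshold gates with unit costs. Our case in which $h$ is a majority of three shows that, with arbitrary costs, their problem is NP-hard.

A composite test is a small Markov decision process, and our model is a form of bandit superprocess. The curves, surrogate costs and dominance condition of Section~\ref{sec:alg} come from that literature: see Whittle~\cite{Whittle}, Brown and Smith~\cite{BS}, and Chawla et al.~\cite{CCHS}, and, for Markov chains, Dumitriu et al.~\cite{DTW} and Gupta et al.~\cite{GJSS}. Lemma~\ref{lem:search} and our conservative algorithm are adaptations of those methods, and we prove what we need. The new ingredient for standard testing is a lower bound that combines two conservative problems and holds for every order of testing within the groups. Fu, Li and Liu~\cite{FLL} proved NP-hardness for a different superprocess, Pandora's box with nonobligatory inspection.

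\section{Problem Definitions}

There are $N$ independent elementary tests $x_1,\ldots,x_N$, which we simply call {\em tests}. Test $x_i$ has value 1 ({\em passes}) with rational probability $p_i\in(0,1)$, and value 0 ({\em fails}) with probability $q_i=1-p_i$. We also use a test itself as a subscript, as in $p_x$. The tests are partitioned into $n$ groups. The composite test $h_t$ is a nonconstant Boolean function of group $t$.

A {\em state} is a record of the outcomes observed so far, and $s_0$ is the empty record. In a state, each $h_t$ has a {\em current restriction}, obtained by substituting the known outcomes. We say that $h_t$ is {\em resolved} to $\sigma$ if this restriction is the constant $\sigma$. For $1\le k\le n$, the stopping conditions are as follows.
\begin{itemize}
\item {\em Standard:} $k$ composite tests are resolved to 0, or $n-k+1$ are resolved to 1.
\item {\em Conservative:} $k$ composite tests are resolved to 0, or all are resolved.
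\end{itemize}
For $k=1$, both variants ask us to evaluate $h_1\wedge\cdots\wedge h_n$.

A {\em strategy} $T$ is a decision tree that repeats no test on any path and stops when the stopping condition holds. Following~\cite{HOS}, $g(T,i)$ denotes the probability that $T$ performs $x_i$. We call $(g(T,i))_i$ the {\em load vector} of $T$.

A {\em read-once CNF} is an AND of ORs of pairwise disjoint sets of variables. A {\em read-once DNF} is defined dually. Single ANDs and single ORs are of both kinds. We disregard variables on which a function does not depend, since testing them never helps.

\subsection{The \mincost{} problem}

Given rational costs $c_i>0$, find a strategy $T$ that minimizes the expected cost $\sum_i c_i\,g(T,i)$.

\subsection{The \maxthru{} problem}

Given rational rate limits $r_i>0$, solve the following LP, which has one variable per strategy. A feasible solution is called a {\em routing}.
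\[
\text{maximize } \sum_T z_T
\quad\text{subject to}\quad
\sum_T g(T,i)\,z_T\le r_i \ \text{ for all } i,
\qquad z_T\ge0 \ \text{ for all } T.
\]

\section{The Algorithms for the \mincost{} Problem}
\label{sec:alg}

We first set up tools that serve both the algorithms and the hardness proof.

Let $\Phi$ be a real function on states. The {\em regret} of performing test $x$ in state $s$ is
\[
\reg_\Phi(s,x)=c_x+p_x\Phi(s|_{x=1})+q_x\Phi(s|_{x=0})-\Phi(s).
\]
Because the tests are independent, regrets telescope in expectation. For every decision tree,
\begin{equation}\label{eq:telescope}
\E[\text{cost of tests}]=\Phi(s_0)-\E[\Phi(\text{final state})]+\E[\text{sum of regrets incurred}].
\end{equation}

A {\em curve} is a convex piecewise linear function $V$ on $[0,\infty)$ with $V(0)=0$ and slopes in $[0,1]$. Its right derivative $V'$ is the distribution function of a random variable $\Gamma\in[0,\infty]$, called the {\em surrogate} of $V$. Thus
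\begin{equation}\label{eq:surrogate}
V(\theta)=\E[(\theta-\Gamma)^+],\qquad \E[\min(\Gamma,\theta)]=\theta-V(\theta).
\end{equation}
The {\em index} of $V$ is the least value taken by $\Gamma$. So $V(\theta)>0$ exactly when $\theta$ exceeds the index. Surrogates belonging to different groups are always taken to be independent.

Let $h$ be a Boolean function of some tests, and let $\sigma\in\{0,1\}$. The {\em prize curve} $V_h^\sigma(\theta)$ is the maximum of
\[
\theta\cdot\Prob[h\text{ is resolved to }\sigma]-\E[\text{cost of tests}]
\]
over all decision trees, which here may stop at any time. It is a curve, and we call its surrogate $\Gamma_h^\sigma$ and its index the {\em $\sigma$-index} of $h$. The maximum over trees that begin with test $x$ is
\[
Q^\sigma_{h,x}=-c_x+p_xV^\sigma_{h|x=1}+q_xV^\sigma_{h|x=0}.
\]
Hence $V_h^\sigma\ge Q^\sigma_{h,x}$. We call $x$ {\em $\sigma$-dominant} for $h$ if $V_h^\sigma=\max(0,Q^\sigma_{h,x})$. In that case, by continuity, $V_h^\sigma(\theta)=Q^\sigma_{h,x}(\theta)$ whenever $\theta$ is at least the $\sigma$-index.

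Let $K_h$ be the least expected cost of evaluating $h$ completely. For large $\theta$, an optimal tree cannot stop while $h$ is unresolved, so $V_h^\sigma(\theta)=\theta\,\Prob[h=\sigma]-K_h$. Comparing with~\eqref{eq:surrogate} gives
\begin{equation}\label{eq:mass}
\Prob[\Gamma_h^\sigma<\infty]=\Prob[h=\sigma],\qquad
\E[\Gamma_h^\sigma;\ \Gamma_h^\sigma<\infty]=K_h.
\end{equation}

\subsection{Searching for a Single Failure}

In the {\em search game with penalty $W$}, we perform tests until some $h_t$ is resolved to 0, except that we may quit at any time by paying $W$. We analyze this game for general curves, because the hardness proof uses curves that are not prize curves.

Suppose that every restriction $h$ of every $h_t$ is assigned a curve $U_h$. The constant 0 is assigned $U(\theta)=\theta$, and the constant 1 is assigned $U(\theta)=0$. Let
$Q_{h,x}=-c_x+p_xU_{h|x=1}+q_xU_{h|x=0}$.
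For a state $s$ whose current restrictions have curves $U_1,\ldots,U_n$ and surrogates $\Gamma_1,\ldots,\Gamma_n$, define
\begin{equation}\label{eq:G}
G(s)=\E[\min(W,\Gamma_1,\ldots,\Gamma_n)]=\int_0^W\prod_{t=1}^n\bigl(1-U_t'(\theta)\bigr)\,d\theta.
\end{equation}

\begin{lem}\label{lem:search}
The following hold in the search game.
\begin{enumerate}
\item[(a)] Let $x$ be in group $t$, whose current restriction is $h$. Then $\reg_G(s,x)=\E[U_h(\Theta)-Q_{h,x}(\Theta)]$, where $\Theta=\min(W,\min_{t'\ne t}\Gamma_{t'})$.
\item[(b)] The expected cost of any strategy, including the penalty, is at least $G(s_0)$ plus its expected sum of regrets.
\item[(c)] Suppose every nonconstant restriction $h$ has a test $x(h)$ with $U_h=\max(0,Q_{h,x(h)})$. Then the following strategy costs exactly $G(s_0)$. Choose a current restriction $h$ of least index, quit if that index is at least $W$, and otherwise perform $x(h)$.
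\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:surrogate}, $G(s)=\E[\Theta-U_h(\Theta)]$. Performing $x$ does not affect $\Theta$, and (a) follows.

We have $G=0$ once some $h_t$ is resolved to 0, and $G\le W$ always. So (b) follows from~\eqref{eq:telescope}.

The strategy in (c) quits only when $G=W$, so (b) holds for it with equality. When it performs $x(h)$, the variable $\Theta$ is at least the index of $U_h$. Hence $U_h(\Theta)=Q_{h,x(h)}(\Theta)$, and the regret is 0.
\end{proof}

\begin{lem}\label{lem:dominant}
Let $h$ be nonconstant.
\begin{enumerate}
\item[(a)] If $h$ is an AND, then a test minimizing $c_i/q_i$ is both 0-dominant and 1-dominant. The surrogate $\Gamma_h^0$ is distributed as $\min\{c_i/q_i : x_i=0\}$, where $\min\emptyset=\infty$. The only finite value of $\Gamma^1_h$ is $K_h/\Prob[h=1]$. The same holds for an OR, with 0 and 1, and $p$ and $q$, exchanged.
\item[(b)] If $h$ is a read-once CNF, then $\Gamma_h^0$ is distributed as the minimum of the surrogates $\Gamma^0$ of its clauses. A 0-dominant test of a clause of least 0-index is 0-dominant for $h$.
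\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $h=h_1\wedge\cdots\wedge h_n$, with disjoint groups, and that every nonconstant restriction of each $h_t$ has a 0-dominant test. The optimal cost of the search game with penalty $\theta$ is $\theta-V_h^0(\theta)$. Apply Lemma~\ref{lem:search} with the prize curves $V^0$. All regrets are nonnegative, so the strategy in part (c) is optimal, and
\[
\theta-V_h^0(\theta)=\E[\min(\theta,\Gamma^0_{h_1},\ldots,\Gamma^0_{h_n})].
\]
Thus $\Gamma^0_h$ is distributed as $\min_t\Gamma^0_{h_t}$. The optimal strategy either quits at once or begins with a test that does not depend on $\theta$. That test is therefore 0-dominant for $h$.

A single test $x$ has $V_x^0(\theta)=(q_x\theta-c_x)^+$. Taking the $h_t$ to be single tests proves the claims of (a) about the value 0. Let $x$ be the 0-dominant test so obtained. Letting $\theta$ be large shows that $K_h=c_x+p_xK_{h|x=1}$.

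A tree that can resolve an AND to 1 evaluates it completely. So $V^1_h(\theta)=(\theta\,\Prob[h=1]-K_h)^+$, and the same formula holds for $h|_{x=1}$. It follows that $Q^1_{h,x}(\theta)=\max(-c_x,\ \theta\,\Prob[h=1]-K_h)$, so $x$ is also 1-dominant. The OR case is symmetric.

Part (b) follows from the first paragraph, taking the $h_t$ to be the clauses.
\end{proof}

\subsection{Index Algorithms for General $k$}

\begin{thm}\label{thm:alg}
An optimal \mincost{} strategy can be executed, and its cost computed, in polynomial time for
\begin{enumerate}
\item[(a)] conservative \kofn{} testing in which each $h_t$ is a read-once CNF, and
\item[(b)] standard \kofn{} testing in which each $h_t$ is an AND or an OR.
\end{enumerate}
\end{thm}

\paragraph{The Algorithms}
Each algorithm repeats one step until the stopping condition holds. Indices and dominant tests refer to the current restrictions, and are given by Lemma~\ref{lem:dominant}.

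\smallskip\noindent{\em Conservative step.} Choose an unresolved composite test of least 0-index, and perform its 0-dominant test.

\smallskip\noindent{\em Standard step.} Sort all $n$ composite tests by increasing 0-index, and separately by increasing 1-index. Choose one that is among the first $k$ of the first list and among the first $n-k+1$ of the second. Perform its test that is both 0-dominant and 1-dominant.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For a state $s$, consider the surrogates $\Gamma^\sigma$ of the $n$ current restrictions. Let $\Lambda_j^\sigma(s)$ be the expected sum of the $j$ smallest finite values among them, or of all the finite values if there are fewer than $j$.

Fix a test $x$ in group $t$, whose current restriction is $h$. Let $R^\sigma(\theta)=V_h^\sigma(\theta)-Q_{h,x}^\sigma(\theta)$, which is nonnegative. For large $\theta$, and for both values of $\sigma$, it equals
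\[
R_\infty=c_x+p_xK_{h|x=1}+q_xK_{h|x=0}-K_h.
\]
We set $R^\sigma(\infty)=R_\infty$. Let $\Theta_j^\sigma$ be the $j$th smallest surrogate of the other $n-1$ groups, or $\infty$ if fewer than $j$ of them are finite. We claim that
\begin{equation}\label{eq:regL}
\reg_{\Lambda_j^\sigma}(s,x)=\E[R^\sigma(\Theta_j^\sigma)].
\end{equation}
To see this, condition on the other surrogates. If $\Theta_j^\sigma$ is finite, the sum defining $\Lambda_j^\sigma$ is a constant plus $\min(\Gamma_h^\sigma,\Theta_j^\sigma)$, and we apply~\eqref{eq:surrogate}. Otherwise the sum includes $\Gamma_h^\sigma$ whenever that is finite. By~\eqref{eq:mass}, its expectation is then a constant plus $K_h$. This proves~\eqref{eq:regL}.

If group $t$ is among the first $j$ in order of $\sigma$-index, then $\Theta_j^\sigma$ is at least the $\sigma$-index of $h$. If in addition $x$ is $\sigma$-dominant, the regret~\eqref{eq:regL} is 0.

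\smallskip
(a) The function $\Lambda^0_k$ vanishes at conservative stopping states, and all its regrets are nonnegative. By~\eqref{eq:telescope}, every strategy costs at least $\Lambda_k^0(s_0)$. Before stopping, fewer than $k$ composite tests are resolved to 0, and those resolved to 1 have infinite 0-index. So the group chosen by the conservative step is among the first $k$, and the step has regret 0. The algorithm therefore costs exactly $\Lambda_k^0(s_0)$.

\smallskip
(b) Define
\[
\Phi(s)=\Lambda^0_k(s)+\Lambda^1_{n-k+1}(s)-\sum_{t=1}^n K_t(s),
\]
where $K_t(s)$ is $K_h$ for the current restriction $h$ of $h_t$. Suppose $k$ composite tests are resolved to 0. Then $\Lambda_k^0=0$. Also, at most $n-k$ of the surrogates $\Gamma^1$ can be finite, so $\Lambda^1_{n-k+1}=\sum_tK_t$ by~\eqref{eq:mass}. Hence $\Phi=0$. The other stopping condition is symmetric.

Let $Z$ be the number of composite tests other than $h_t$ whose true value is 0, given $s$. By~\eqref{eq:mass},
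\[
\Prob[\Theta^0_k=\infty]=\Prob[Z\le k-1],\qquad
\Prob[\Theta^1_{n-k+1}=\infty]=\Prob[Z\ge k-1].
\]
These two probabilities sum to at least 1. Keeping only the contributions from $\infty$ in~\eqref{eq:regL}, we get
\begin{align*}
\reg_\Phi(s,x)&=\E[R^0(\Theta^0_k)]+\E[R^1(\Theta^1_{n-k+1})]-R_\infty\\
&\ge\bigl(\Prob[Z\le k-1]+\Prob[Z\ge k-1]-1\bigr)R_\infty\ \ge\ 0.
\end{align*}
So every strategy costs at least $\Phi(s_0)$.

The two prefixes in the standard step have total length $n+1$, so they share a member. Before stopping, at least $k$ composite tests have finite 0-index, and at least $n-k+1$ have finite 1-index. Both indices of the shared member are therefore finite, which means that it is unresolved. For its dominant test, all three terms of $\reg_\Phi$ are 0. The algorithm therefore costs exactly $\Phi(s_0)$.

\smallskip
It remains to bound the running time. For an AND or an OR, $K_h$ is found by sorting the tests. Lemma~\ref{lem:dominant} then gives all indices, dominant tests and surrogate distributions, and each surrogate has at most one finite value per test in its group. Break ties between surrogates by group number. Then $\Lambda_j^\sigma(s_0)$ is the sum, over groups $t$ and finite values $\theta$, of $\theta\,\Prob[\Gamma^\sigma_{h_t}=\theta]$ times the probability that fewer than $j$ other surrogates precede this one. That probability concerns a sum of independent Bernoulli variables, and is computed by dynamic programming.
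\end{proof}

\paragraph{Example}
Consider standard 2-of-3 testing with $h_1=x_1\wedge x_2$, $h_2=x_3\vee x_4$ and $h_3=x_5$. Let all costs be 1 and all probabilities be $1/2$. The 0-indices are $2,6,2$ and the 1-indices are $6,2,2$, so the algorithm begins with $x_5$. If $x_5=0$, it evaluates $h_1$ and then, if necessary, $h_2$. If $x_5=1$, it uses the opposite order. The expected cost is $1+\frac32+\frac14\cdot\frac32=\frac{23}{8}$, which agrees with $\Phi(s_0)=\frac{55}{16}+\frac{55}{16}-4$.

\section{Hardness of the \mincost{} Problem}

This section proves the following theorem, and then treats unit costs.

\begin{thm}\label{thm:hard}
Fix $k\ge1$ and a nonconstant monotone function $h$ that is not a read-once CNF. Consider standard or conservative \kofn{} testing in which all composite tests are copies of $h$. It is NP-hard to compute the optimal cost, and NP-hard to execute an optimal strategy. This holds even if all probabilities and costs are ratios of integers bounded by a polynomial in $N$. Neither task has an FPTAS unless $\mathrm P=\mathrm{NP}$.
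\end{thm}

\subsection{The Three-Variable Obstructions}

\begin{lem}\label{lem:minor}
Let $h$ be a nonconstant monotone function that is not a read-once CNF. Then some restriction $\psi$ of $h$ is either $d\vee(a\wedge b)$ or the majority of three variables $a,b,d$.
\end{lem}

\begin{proof}
A {\em cut} is a minimal set of variables whose failure forces the value 0. A monotone function is the AND of the ORs of its cuts, so $h$ has two distinct cuts that intersect. Among the restrictions of $h$ with this property, let $\psi$ have the fewest free variables, and let $C_1,C_2$ be two such cuts of $\psi$.

Fixing a variable $x$ to 1 preserves the cuts that avoid $x$. So the free variables of $\psi$ are exactly $C_1\cup C_2$. Fixing $x$ to 0 turns each cut $C\ni x$ into a cut $C\setminus\{x\}$. So $C_1\cap C_2$ consists of a single variable $d$.

Suppose $|C_1|\ge3$, and pick $x\in C_1\setminus C_2$. If $C_2$ were still a cut after fixing $x$ to 0, then $C_1\setminus\{x\}$ and $C_2$ would contradict the choice of $\psi$. Hence $\psi$ has a cut $C_3$ with $x\in C_3\subseteq C_2\cup\{x\}$. Since $\{x\}$ is a proper subset of $C_1$, we have $C_3\ne\{x\}$, and so $C_3$ intersects $C_2$. But $C_2\cup C_3$ omits a variable of $C_1$, and fixing that variable to 1 again contradicts the choice of $\psi$.

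The same argument applies to $C_2$. Thus $C_1=\{a,d\}$ and $C_2=\{b,d\}$, and the only other possible cut is $\{a,b\}$.
\end{proof}

\subsection{The Reduction}

We first prove hardness of the search game on copies of $\psi$, which we call {\em gadgets}. The two possibilities for $\psi$ are handled together. All prize curves in this subsection are for the value 0, and we omit that superscript.

\paragraph{Outline}
Tests will fail only rarely. There are then two sensible ways to check a gadget. One performs $d$ alone. The other performs $a$ early and $b$ later. We make the two ways cost almost the same, so that the choice between them is decided by interactions between pairs of gadgets. These interactions form a quadratic function of the choices, which we use to encode a matching problem. Finally we show that changing the choices adaptively gains too little to matter.

\paragraph{The Matching Problem}
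An instance of {\em Numerical Matching with Target Sums} consists of positive integers $u_i,v_j,w_l$, for $1\le i,j,l\le\nu$. It asks whether the $u$'s can be paired with the $v$'s so that the sums are exactly the $w$'s. The problem is NP-complete even when the integers are bounded by a polynomial in $\nu$~\cite[Problem SP17]{GJ}.

Let $H$ be one more than the largest of the integers, and let the penalty be $W=10H$. Create a gadget $t$ for each triple $(i,j,l)$ with $u_i+v_j=w_l$, and set
\[
\alpha_t=2u_i,\qquad \beta_t=w_l+4H,\qquad \gamma_t=2v_j+8H.
\]
Then $2\le\alpha_t<\beta_t<\gamma_t\le W-2$ and $\alpha_t+\gamma_t=2\beta_t$. In this subsection, $n$ denotes the number of gadgets. We may assume $n\ge\nu$, since otherwise there is no matching.

Write $I_y$ for the indicator function of $[y,W]$ on the domain $[0,W]$. Inner products and norms are those of $L^2[0,W]$. Define
\[
X_t^a=I_{\alpha_t}+I_{\gamma_t},\qquad X_t^d=2I_{\beta_t},\qquad \varphi_t=X_t^a-X_t^d,
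\]
\[
\tau=\sum_iI_{2u_i}-2\sum_lI_{w_l+4H}+\sum_jI_{2v_j+8H}.
\]
For a set $S$ of gadgets, let
\[
\err(S)=\Bigl\|\sum_{t\in S}\varphi_t-\tau\Bigr\|^2 .
\]
This is a nonnegative integer, because the functions are integer-valued and jump only at integers. The jumps of the three kinds lie in the disjoint ranges $(0,2H)$, $(4H,5H)$ and $(8H,10H)$. So $\err(S)=0$ exactly when the triples of $S$ use each value of $u$, $v$ and $w$ with the right multiplicity. Such an $S$ exists if and only if there is a matching.

Let $M=n+\nu+W$, and define
\[
\lambda_t=\sum_{t'\ne t}\ip{\varphi_t}{X^d_{t'}}-\tfrac12\|\varphi_t\|^2+\ip{\varphi_t}{\tau},
\qquad
C_0=\sum_{t<t'}\ip{X_t^d}{X_{t'}^d}-\tfrac12\|\tau\|^2 .
\]
Note that $|\lambda_t|=O(M^2)$. Given $S$, put $X_t=X_t^a$ for $t\in S$ and $X_t=X_t^d$ otherwise. Substituting $X_t^a=X_t^d+\varphi_t$ and expanding gives
\begin{equation}\label{eq:square}
\sum_{t<t'}\ip{X_t}{X_{t'}}-\sum_{t\in S}\lambda_t=C_0+\tfrac12\err(S).
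\end{equation}

\paragraph{The Gadgets}
Let $\delta=1/(CM^4)$, where $C$ is a sufficiently large absolute integer, and let $m=\delta^3$. In what follows, the constants hidden by $O(\cdot)$ are absolute and do not depend on $C$. The tests of gadget $t$ have
\[
q_a=q_b=\delta^2,\quad q_d=\delta,\qquad
c_a=m\alpha_t,\quad c_b=m\gamma_t,\quad c_d=m(\alpha_t+\gamma_t+e_t),
\]
where $e_t\in[-1,1]$ is a correction chosen in the next lemma. For $o\in\{a,d\}$, let $V_t^o=\max(0,Q_{\psi,o})$, computed with the parameters of gadget $t$. This is the curve of the gadget when its first test is required to be $o$.

\begin{lem}\label{lem:gadget}
We can compute in polynomial time a rational $e_t\in[-1,1]$ for which the following hold.
\begin{enumerate}
\item[(a)] $V_t^a(W)-V_t^d(W)=m^2\lambda_t$.
\item[(b)] For $o\in\{a,d\}$, the function $(V_t^o)'$ vanishes on $[0,1)$, is at most $3m$, and satisfies
\[
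\int_0^W\bigl|(V_t^o)'-mX_t^o\bigr|\,d\theta=O(\delta Mm).
\]
\item[(c)] $Q_{\psi,b}\le Q_{\psi,a}$.
\item[(d)] Every proper restriction $\psi'$ of $\psi$ is a constant, an AND or an OR, and $V'_{\psi'}$ increases by at most $m$ over $[1,W]$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the subscript $t$. For every $e\in[-1,1]$ we have $2m\le c_a<c_b<c_d\le2mW$. The restrictions after one test are as follows, with $b$ symmetric to $a$.
\begin{center}
\begin{tabular}{c|cccc}
$\psi$ & $a=0$ & $a=1$ & $d=0$ & $d=1$\\ \hline
$d\vee(a\wedge b)$ & $d$ & $b\vee d$ & $a\wedge b$ & $1$\\
majority & $b\wedge d$ & $b\vee d$ & $a\wedge b$ & $a\vee b$
\end{tabular}
\end{center}
By Lemma~\ref{lem:dominant}, the finite surrogate values of an AND of one or two tests are ratios $c_x/q_x\le2\delta W<1$. An OR of two tests fails with probability at most $m$. This proves (d).

For (c), take a tree that begins with $b$, and exchange the names $a$ and $b$. The probability of resolving $\psi$ to 0 is unchanged. The cost does not increase, because the test that is always performed is now the cheaper one.

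Now let $1\le\theta\le W$. Each AND $\psi'$ in the table has $V_{\psi'}(\theta)=\theta\,\Prob[\psi'=0]-K_{\psi'}$, with $K_{\psi'}\le4mW$. The best order for $b\vee d$ begins with $b$, so $V_{b\vee d}(\theta)=(m\theta-c_b-\delta^2c_d)^+$. Also $V_{a\vee b}(\theta)=0$, because $\delta^4W<c_a$. Finally, $\psi|_{a=0}$ fails with probability $\delta+O(\delta^2)$, and $\psi|_{d=0}$ fails with probability $2\delta^2-\delta^4$. Therefore, on $[1,W]$,
\begin{align*}
Q_{\psi,a}(\theta)&=m(1+\eta)(\theta-\alpha')+m(1-\delta^2)(\theta-\gamma')^+,\\
Q_{\psi,d}(\theta)&=m(2-\delta^2)(\theta-\beta'),
\end{align*}
where $\eta=O(\delta)$ and
\[
\alpha'=\alpha+O(\delta W),\qquad \gamma'=\gamma+O(\delta W),\qquad \beta'=\beta+e/2+O(\delta W).
\]
Both functions are nondecreasing on $[0,W]$, negative at 1, and positive at $W$. Since $\alpha+\gamma=2\beta$ and $\gamma'<W$, we get
\[
V^a(W)-V^d(W)=m\bigl(e+O(\delta W)\bigr).
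\]
The left side is an affine function of $e\in[-1,1]$ with computable rational coefficients. This is because the best orders do not vary with $e$: the one for $b\vee d$ begins with $b$, and the one for $b\wedge d$ begins with $d$. As $m|\lambda|=O(\delta M)$, equation (a) has a rational solution $e$ with $|e|=O(\delta M)$.

For this $e$, the function $(V^a)'$ is a step function on $[0,W]$ with jumps $m(1+O(\delta))$ at $\alpha'$ and at $\gamma'$. The function $(V^d)'$ has a single jump $m(2-\delta^2)$ at $\beta'$. These points are within $O(\delta M)$ of $\alpha$, $\gamma$ and $\beta$, respectively. All slopes are at most $\Prob[\psi=0]\le3m$. This proves (b).
\end{proof}

\paragraph{The Cost of a Strategy}
Call a gadget {\em fresh} if none of its tests has been performed. Given a set $S$, assign a fresh gadget $t$ the curve $V_t^a$ if $t\in S$, and $V_t^d$ otherwise. Assign every proper restriction its prize curve. Let $G_S$ be the resulting function~\eqref{eq:G}. By Lemmas~\ref{lem:search}(c), \ref{lem:dominant} and~\ref{lem:gadget}(d), some strategy for the search game costs exactly $G_S(s_0)$. Define the rational number
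\[
G_*=W-\sum_tV_t^d(W)+m^2C_0 .
\]

\begin{lem}\label{lem:expand}
For every $S$, we have $G_S(s_0)=G_*+\frac12m^2\,\err(S)+O(\delta M^4m^2)$.
\end{lem}

\begin{proof}
Let $V_t$ be the curve assigned to the fresh gadget $t$. Since $0\le V_t'\le3m$, the Bonferroni inequalities give
\[
\prod_t(1-V_t')=1-\sum_tV_t'+\sum_{t<t'}V_t'V_{t'}'+O(n^3m^3).
\]
Integrate over $[0,W]$. By Lemma~\ref{lem:gadget}(a),
\[
\sum_t\int_0^WV_t'\,d\theta=\sum_tV_t^d(W)+m^2\sum_{t\in S}\lambda_t .
\]
By Lemma~\ref{lem:gadget}(b), $\ip{V_t'}{V_{t'}'}=m^2\ip{X_t}{X_{t'}}+O(\delta Mm^2)$. The errors total $O(n^2\delta Mm^2+n^3m^3W)$, which is $O(\delta M^4m^2)$. The lemma now follows from~\eqref{eq:square}.
\end{proof}

An arbitrary strategy $T$ need not decide in advance how it will open each gadget. Run $T$ on the input in which every test passes, and let $S(T)$ be the set of gadgets whose first test on this run is $a$ or $b$.

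\begin{lem}\label{lem:adaptive}
Every strategy $T$ for the search game costs at least $G_{S(T)}(s_0)-O(\delta M^4m^2)$.
\end{lem}

\begin{proof}
We first bound the effect of changing one choice. Let $S$ and $S'$ differ only in gadget $t$, and let $s$ be any state in which $t$ is fresh. Let $J(\theta)$ be the product of the factors in~\eqref{eq:G} that belong to the other gadgets. By Lemma~\ref{lem:gadget}(b) and (d), $J$ varies by at most $3nm$ on $[1,W]$. Both $(V_t^a)'$ and $(V_t^d)'$ vanish below 1. Using Lemma~\ref{lem:gadget}(a), we obtain
\begin{align}
|G_S(s)-G_{S'}(s)|
&=\Bigl|\int_1^WJ\cdot\bigl((V_t^a)'-(V_t^d)'\bigr)\,d\theta\Bigr|\notag\\
&\le J(1)\,m^2|\lambda_t|+3nm\cdot3m\cdot W\ =\ O(M^2m^2).\label{eq:switch}
\end{align}

Now let $S=S(T)$, and measure regret with respect to $G_S$. Call a step a {\em deviation} if it opens a fresh gadget in $S$ with $d$, or a fresh gadget outside $S$ with $a$ or $b$.

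By Lemma~\ref{lem:search}(a), a step that is not a deviation has nonnegative regret. For a gadget that is not fresh, this is because its curve is the prize curve. For a fresh gadget, it is because $V_t^d\ge Q_{\psi,d}$ and $V_t^a\ge Q_{\psi,a}\ge Q_{\psi,b}$.

Consider a deviation in gadget $t$, and let $S'$ differ from $S$ only in $t$. The step has nonnegative regret with respect to $G_{S'}$. The functions $G_S$ and $G_{S'}$ agree on both successor states, since $t$ is no longer fresh there. By~\eqref{eq:switch}, the regret with respect to $G_S$ is at least $-O(M^2m^2)$.

A run contains at most $n$ deviations. By the definition of $S(T)$, it contains none unless some test fails, and this has probability at most $3n\delta$. So the expected sum of regrets is at least $-O(n^2\delta M^2m^2)$. Lemma~\ref{lem:search}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
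Choose $C$ so that the error terms of Lemmas~\ref{lem:expand} and~\ref{lem:adaptive} total at most $m^2/8$. Then the search game has the following two properties.
\begin{enumerate}
\item[(i)] If there is a matching, some strategy costs at most $G_*+m^2/8$.
\item[(ii)] Every strategy $T$ with $\err(S(T))\ne0$ costs at least $G_*+3m^2/8$.
\end{enumerate}

We turn the game into an instance with $n+k$ copies of $h$, allowing for the moment zero costs and probabilities in $\{0,1\}$. To {\em pin} a variable is to give it cost 0 and a prescribed value with probability 1. Using Lemma~\ref{lem:minor}, pin variables in $n$ of the copies so that they become the gadgets. In one further copy, pin all variables but one, called $y$, so that the copy equals $y$. This is possible because $h$ is monotone and nonconstant. Give $y$ cost $W$ and failure probability 1. In the last $k-1$ copies, pin every variable to 0.

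A game strategy gives a strategy of the same cost for this instance. We test the pinned variables first, play the game, and test $y$ in place of quitting. Branches of probability 0 are completed arbitrarily.

Conversely, on every input of positive probability, at least $k$ copies have value 0. So in either variant a strategy can stop only after resolving $k$ copies to 0. This requires resolving a gadget to 0 or testing $y$. If we treat the test of $y$ as quitting, we get a game strategy of no greater cost. Hence (i) and (ii) carry over, and $S(T)$ can still be read from one run of $T$.

It remains to remove the degenerate parameters. A coupling of the inputs shows that replacing $(p,c)$ by $(p',c')$ changes the expected cost of any decision tree by at most
\begin{equation}\label{eq:lipschitz}
\sum_i|c_i-c_i'|+\Bigl(\sum_ic_i\Bigr)\sum_i|p_i-p_i'|.
\end{equation}
Here $\sum_ic_i\le2W$. Let $\zeta=m^2/(100N(1+2W))$, whose reciprocal is a polynomially bounded integer. Move each probability by at most $\zeta$ to a multiple of $\zeta$ in $(0,1)$. Move each cost by at most $\zeta$ to a positive multiple of $\zeta$. The cost of every strategy changes by at most $m^2/100$.

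In the resulting instance, the optimal cost is below $G_*+m^2/4$ if and only if there is a matching. If there is one, then every optimal strategy $T$ has $\err(S(T))=0$, which we can check by executing $T$ once. Finally, the gap between (i) and (ii) is still at least $m^2/5$, and the optimal cost is at most $2W+1$. So an inverse polynomial relative error suffices for both conclusions, which rules out an FPTAS.
\end{proof}

\subsection{Unit Costs and the Uniform Distribution}

Because the numbers in Theorem~\ref{thm:hard} are polynomially bounded, we can simulate them with blocks of identical tests. The following lemma is a form of the Siblings Theorem of Greiner et al.~\cite{GHJM}. We include a short proof.

\begin{lem}\label{lem:twins}
Suppose a Boolean function depends on a block of $\ell$ tests only through their AND, and each of these tests has cost $c$ and failure probability $\pi$. Replace the block by one test with failure probability $P_\ell=1-(1-\pi)^\ell$ and cost $cP_\ell/\pi$. This does not change the least expected cost of evaluating the function. The same holds for an OR, with passing in place of failing.
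\end{lem}

\begin{proof}
Testing the block up to its first failure has expected cost $cP_\ell/\pi$. So the original optimum is at most the new one.

For the converse, let $\rho=c/\pi$. For a state $s$ of the tests outside the block, let $A_j(s)$ be the optimal remaining cost when the block is replaced by one test with failure probability $P_j$ and cost $\rho P_j$. Let $B(s)$ be the optimal remaining cost when the block is known to have failed. Note that $A_0(s)$ is the optimal remaining cost when it is known to have passed.

For the original problem, let $\Phi=B(s)$ once a test of the block has failed, and otherwise let $\Phi=A_j(s)$, where $j$ tests of the block remain. This vanishes at stopping states. Tests outside the block have nonnegative regret, by the optimality of $A_j$ and $B$. So do tests in a block that has already failed.

Consider a test in the block when $j\ge1$ remain and none has failed. Fix an optimal tree for $A_{j-1}(s)$. Let $f(P)$ be its cost when the replacement test has failure probability $P$ and cost $\rho P$. Then $f$ is affine, $f(0)\ge A_0(s)$, and $f(P_j)\ge A_j(s)$. Put $\omega=\pi/P_j\in(0,1]$. Since $P_j=\pi+(1-\pi)P_{j-1}$,
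\[
c+\pi B(s)+(1-\pi)f(P_{j-1})
=\omega\bigl[\rho P_j+P_jB(s)+(1-P_j)f(0)\bigr]+(1-\omega)f(P_j).
\]
The bracket is at least the cost of performing the replacement test first and continuing optimally. So the right side is at least $A_j(s)$, and this regret is nonnegative too. Now apply~\eqref{eq:telescope}.
\end{proof}

\begin{thm}\label{thm:uniform}
Computing the least expected cost of evaluating a monotone read-once AND-OR formula is NP-hard in each of the following cases.
\begin{enumerate}
\item[(a)] The formula has depth three, and all costs are 1.
\item[(b)] The formula has depth six, all costs are 1, and all probabilities are $1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Start from the instance of Theorem~\ref{thm:hard} with $k=1$ and $h=d\vee(a\wedge b)$. Each test has a failure probability $q\in[\zeta,1-\zeta]$ and a cost $c\in[\zeta,W+1]$. We replace each test by a subformula that, by Lemma~\ref{lem:twins}, is equivalent to a single test. Its failure probability will be close to $q$, and its cost will be close to $c$ times a factor common to all tests. By~\eqref{eq:lipschitz}, a small enough inverse polynomial error preserves the gap. Let $\varepsilon=2^{-\ell_1}$ be a sufficiently small inverse polynomial.

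\smallskip
(a) Use an AND of $\ell$ unit-cost tests with failure probability $\pi=\varepsilon q/c$, where $\ell$ is least such that $P_\ell\ge q$. Then $\ell\le\lceil\pi^{-1}\ln(1/\zeta)\rceil$ is polynomially bounded, and $q\le P_\ell\le q+\pi$. The cost $P_\ell/\pi$ of the equivalent test lies between $c/\varepsilon$ and $(c+\varepsilon)/\varepsilon$. Each copy of $h$ becomes an OR of two ANDs, so the depth is still three.

\smallskip
(b) Use an OR of $\ell_3$ ANDs, each consisting of $\ell_2$ ORs of $\ell_1$ unit-cost fair tests. We apply Lemma~\ref{lem:twins} from the bottom up.

A bottom OR is equivalent to a test with failure probability $\varepsilon$ and cost $2(1-\varepsilon)$. An AND is then equivalent to a test that passes with probability $\kappa=(1-\varepsilon)^{\ell_2}$ and has cost $c'=2(1-\varepsilon)(1-\kappa)/\varepsilon$. The whole subformula is equivalent to a test with failure probability $q'=(1-\kappa)^{\ell_3}$ and cost $c'(1-q')/\kappa$.

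Let $\kappa_*=\varepsilon(1-q)/c$. Choose $\ell_2$ least such that $\kappa\le\kappa_*$, and then $\ell_3$ least such that $q'\le q$. Both are polynomially bounded. We have $(1-\varepsilon)\kappa_*\le\kappa\le\kappa_*\le\varepsilon/\zeta$ and $(1-\kappa)q\le q'\le q$. The cost of the equivalent test is
\[
\frac{2(1-\varepsilon)}{\varepsilon^2}\cdot c\cdot(1-\kappa)\,\frac{\kappa_*}{\kappa}\,\frac{1-q'}{1-q}
=\frac{2(1-\varepsilon)}{\varepsilon^2}\cdot c\cdot\bigl(1+O(\varepsilon/\zeta^2)\bigr),
\]
as required. The substitution adds three levels to the formula.
\end{proof}

\section{Ellipsoid-Based Results for the \maxthru{} Problem}

We now transfer both sides of the classification to \maxthru{}. The algorithm follows the approach of~\cite{DH,HOS}. That approach needs the load vector of an optimal strategy, and we show that this can be read from a single optimal cost.

\begin{thm}\label{thm:thru}
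The \maxthru{} problem can be solved in polynomial time in both cases of Theorem~\ref{thm:alg}. In the setting of Theorem~\ref{thm:hard}, computing the maximum throughput is NP-hard under polynomial-time Turing reductions.
\end{thm}

\begin{proof}
The dual of the \maxthru{} LP minimizes $\sum_ir_iy_i$ over $y\ge0$, subject to $\sum_ig(T,i)y_i\ge1$ for every strategy $T$. To separate a rational point $y\ge0$, it suffices to find a strategy minimizing $\sum_ig(T,i)y_i$, together with its load vector. For this purpose we may scale $y$ to be integral.

Let $\Delta$ be the product of the denominators of the $p_i$, and let $B=\Delta+1$. Each $\Delta g(T,i)$ is an integer between 0 and $B-1$. Define positive costs $c_i=B^Ny_i+B^{N-i}$. Then
\[
\Delta\sum_ic_i\,g(T,i)=B^N\sum_iy_i\,\Delta g(T,i)+\sum_iB^{N-i}\,\Delta g(T,i),
\]
and the last sum is less than $B^N$. So a strategy that is optimal for $c$ is optimal for $y$. Moreover, the numbers $\Delta g(T,i)$ are the last $N$ base-$B$ digits of $\Delta$ times the optimal cost. Theorem~\ref{thm:alg} therefore provides a polynomial-time separation oracle.

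The ellipsoid method solves the dual using polynomially many of its constraints. The primal LP restricted to the corresponding strategies has the same optimum, and can be solved directly~\cite{GLS,DH}. Each strategy in the routing is represented by the cost vector $c$ that produced it.

For the hardness, fix the composite tests and probabilities of an instance from Theorem~\ref{thm:hard}. Let $D$ be the set of $r\in[0,3]^N$ that are coordinatewise at least some convex combination of load vectors. This is a convex body containing the unit ball about $(2,\ldots,2)$, and the optimal expected cost is $\min_{r\in D}c\cdot r$.

A vector $r\in(0,3]^N$ lies in $D$ if and only if the maximum throughput under rate limits $r$ is at least 1. No other vector is in the interior of $D$. So an algorithm for the maximum throughput gives a weak membership oracle for $D$. Given such an oracle and explicit inner and outer balls, the minimum of a linear function over a convex body can be found to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$~\cite[Section 4.3]{GLS}. This suffices to decide the matching instance.
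\end{proof}

\begin{thm}\label{thm:dichotomy}
Fix a nonconstant monotone function $h$. Consider \kofn{} testing in which all composite tests are copies of $h$ on disjoint groups, and $k$ is part of the input.
\begin{enumerate}
\item[(a)] For conservative testing, \mincost{} and \maxthru{} are solvable in polynomial time if $h$ is a read-once CNF, and are NP-hard otherwise.
\item[(b)] For standard testing, they are solvable in polynomial time if $h$ is an AND or an OR, and are NP-hard otherwise.
\end{enumerate}
The hardness is strong for \mincost{}, and is under Turing reductions for \maxthru{}.
\end{thm}

\begin{proof}
Theorems~\ref{thm:alg}, \ref{thm:hard} and~\ref{thm:thru} cover every case but one. That case is standard testing when $h$ is a read-once CNF with at least two clauses, one of which has at least two variables.

A minimal set of variables whose passing forces $h=1$ consists of one variable from each clause. So two distinct such sets intersect. These sets are the cuts of the dual function $h^*(x)=1-h(1-x_1,1-x_2,\ldots)$, which is therefore not a read-once CNF. Complementing all outcomes turns standard $1$-of-$n$ testing of copies of $h^*$ into standard $n$-of-$n$ testing of copies of $h$, and it preserves load vectors. Hence the hardness of the former problems, given by Theorems~\ref{thm:hard} and~\ref{thm:thru}, carries over to the latter.
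\end{proof}

\end{document}
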